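# Two-Sided Error Whitening for Noisy FIR Identification: Closed-Form Noise Rejection and Minimax Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—The error whitening criterion (EWC) of Rao, Erdogmus, and Principe recovers a linear filter from noisy input and output if a lagged input correlation matrix is invertible. For an FIR filter with $n$ taps, this condition fails for white inputs and for autoregressive inputs of order below $n/2$. We give a quadratic criterion that does not need it. In mutually uncorrelated white noises of unknown variances, its closed-form minimizer is the true filter whenever the ordinary input correlation matrix is invertible and the filter has at least two nonzero taps. We then determine the best accuracy obtainable from $N\ge Cn\log 2n$ samples. For this we assume a filter of bounded gain and norm bounded below, a well-conditioned and geometrically mixing input, i.i.d. noises, and a fourth-moment bound. The minimax mean squared weight error is then of order $\min\{1,\ n/N+1/(\gamma^2N)+n/(\gamma^4N^2)\}$, where $\gamma\le 1/24$ is a lower bound on an explicit identification margin. A pair of block LMS recursions attains this rate without knowing $\gamma$, the input spectrum, or the noise variances.**

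***Index Terms*—Error whitening, errors-in-variables, instrumental variables, LMS, minimax rate.**

## I. INTRODUCTION

Noise at the input of an adaptive filter biases the Wiener solution, and total least squares removes the bias only if the ratio of the noise variances is known. The error whitening criterion (EWC) needs no such knowledge. The noise rejection theorem of Rao, Erdogmus, and Principe [1, Th. 2] states that its stationary point is the true weight vector if the symmetrized input correlation matrix $\mathbf R_L$ is invertible at a lag $L$ where the noise is uncorrelated. Instrumental variables (IV) methods based on shifted inputs need similar rank conditions [2], [3]. Shifted outputs have also served as instruments, notably in the colored-noise version of EWC [4]. Bias compensation and the Frisch scheme instead estimate the noise variances from nonlinear equations [5]–[7]. The usual accuracy analysis of these methods is asymptotic, with the system held fixed [2].

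Identifiability from exact spectra is well understood [8]–[11], but less is known about finite records. Finite-sample confidence regions are constructed in [12]. Error bounds are proved in [13] for a different model, a state-space system whose whole state is measured in noise. They require an invertible state matrix or an estimate of the noise covariance, and a record length cubic in the dimension. For static IV regression with one endogenous regressor, the consistency threshold under many weak instruments is known [14], [15]. We know of no matching upper and lower bounds for the noisy FIR problem with unknown variances.

This paper strengthens the FIR case of the noise rejection theorem in two ways. First, for filters with at least two nonzero taps, invertibility of $\mathbf R_L$ is replaced by invertibility of the ordinary correlation matrix, which is needed even without noise. That such filters are identifiable in white noise is in line with [9], [11]. What we add is that finitely many *linear* equations recover them for every such input, with a sharp extension to colored noises. Second, under the regularity conditions of Section IV, we find the minimax error up to constants, jointly in the filter length, the record length, and the margin of identifiability.

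Section II defines the criterion and proves noise rejection, and Section III collects its properties. Section IV gives the algorithm and its error bound. Section V proves the lower bounds, and Section VI concludes.

## II. TWO-SIDED ERROR WHITENING CRITERION

Let the input $x_k$ and the noises $v_k,u_k$ be real, zero-mean, wide-sense stationary, and mutually uncorrelated at all lags. Fix $n\ge2$, and put $\mathbf x_k=[x_k,\dots,x_{k-n+1}]^T$. We observe
$$\hat x_k=x_k+v_k,\qquad \hat d_k=\mathbf x_k^T\mathbf w_T+u_k .$$
The true weight vector $\mathbf w_T\in\mathbb R^n$ may be padded with zeros. A trial vector $\mathbf w$ has error $\hat e_k=\hat d_k-\hat{\mathbf x}_k^T\mathbf w$. We write $r_j=E[x_kx_{k-j}]$ and
$$\mathbf R=E[\mathbf x_k\mathbf x_k^T],\quad \mathbf R_L=E[\mathbf x_{k-L}\mathbf x_k^T+\mathbf x_k\mathbf x_{k-L}^T],\quad \hat{\mathbf R}=E[\hat{\mathbf x}_k\hat{\mathbf x}_k^T],\quad \hat{\mathbf P}=E[\hat{\mathbf x}_k\hat d_k].$$
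The frequency response of a sequence $y_j$ is $Y(\omega)=\sum_jy_je^{-\mathrm ij\omega}$. Its complex conjugate is $\bar Y$, its maximum modulus is $\|Y\|_\infty$, and $\|Y\|^2=\sum_j|y_j|^2$.

Fix integers $L\ge n$ and $q\ge0$, and assume that
$$E[v_kv_{k-j}]=0\ \ (L-n<|j|<L+n),\qquad E[u_ku_{k-j}]=0\ \ (q<|j|<L).\tag{1}$$
White noises satisfy (1) with $q=0$ and any $L\ge n$. The criterion is
$$J(\mathbf w)=\|\mathbf m(\mathbf w)\|^2,\qquad \mathbf m(\mathbf w)=\begin{bmatrix}E[\hat e_k\hat{\mathbf x}_{k-L}]\\ E[\hat e_{k-L}\hat{\mathbf x}_k]\\ \big(E[\hat e_k\hat d_{k-j}]\big)_{q<|j|<L}\end{bmatrix}.\tag{2}$$
EWC sets the *sum* of the first two blocks to zero. We keep them separate and add past and future outputs. Let $\hat r^{xx}_j,\hat r^{dx}_j,\hat r^{dd}_j$ be the means of $\hat x_k\hat x_{k-j}$, $\hat d_k\hat x_{k-j}$, $\hat d_k\hat d_{k-j}$. Then
$$E[\hat e_k\hat x_{k-j}]=\hat r^{dx}_j-\sum_iw_i\hat r^{xx}_{j-i},\qquad E[\hat e_k\hat d_{k-j}]=\hat r^{dd}_j-\sum_iw_i\hat r^{dx}_{i-j}.\tag{3}$$
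Hence $\mathbf m(\mathbf w)=\mathbf b-\mathbf A\mathbf w$, where $\mathbf A$ and $\mathbf b$ consist of correlations of the noisy data.

*Lemma 1:* Under (1), $\mathbf m(\mathbf w)=\mathbf A(\mathbf w_T-\mathbf w)$. For $\boldsymbol\varepsilon\in\mathbb R^n$, put
$$y_j=\sum_i\varepsilon_ir_{j-i},\qquad Y=\sum_{j=n-L}^{L-1}y_je^{-\mathrm ij\omega}.$$
The coefficients of $\bar W_TY$ at the lags $|j|>q$ have Euclidean norm at most $(1+\|W_T\|_\infty)\|\mathbf A\boldsymbol\varepsilon\|$.

*Proof:* With $\mathbf w=\mathbf w_T-\boldsymbol\varepsilon$, we have $\hat e_k=\mathbf x_k^T\boldsymbol\varepsilon+u_k-\mathbf v_k^T\mathbf w$. By (1), the noises contribute nothing to (2). The first two blocks list $y_j$ for $L\le j<L+n$ and for $-L\le j<n-L$. The third lists $\sum_lw_{T,l}\,y_{j+l}$. These are linear in $\boldsymbol\varepsilon$, which proves the first claim.

Let $Y'$ be the frequency response of the $2n$ values in the first two blocks, so that $\|Y'\|\le\|\mathbf A\boldsymbol\varepsilon\|$. The third block consists of the coefficients of $\bar W_T(Y+Y')$ at $q<|j|<L$. The product $\bar W_TY$ has no coefficients at $|j|\ge L$. The triangle inequality gives the second claim. □

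*Theorem 1 (Noise Rejection):* Assume (1) and one of the following:

- (a) $\mathbf R_L$ is invertible;
- (b) $\mathbf R$ is invertible, and two nonzero taps of $\mathbf w_T$ are more than $2q$ positions apart.

Then the unique minimizer of $J$ is $(\mathbf A^T\mathbf A)^{-1}\mathbf A^T\mathbf b=\mathbf w_T$.

*Proof:* By Lemma 1, it suffices to show that $\mathbf A\boldsymbol\varepsilon=\mathbf 0$ forces $\boldsymbol\varepsilon=\mathbf 0$. The first two blocks of $\mathbf A\boldsymbol\varepsilon$ add up to $\mathbf R_L\boldsymbol\varepsilon$, which settles (a).

For (b), call the distance between the extreme nonzero coefficients of a trigonometric polynomial its span. Spans add under multiplication. If $Y\ne0$, then $\bar W_TY$ is nonzero and has span greater than $2q$. This is impossible, since Lemma 1 confines its coefficients to $|j|\le q$. Thus $Y=0$, and $\mathbf R\boldsymbol\varepsilon=[y_0,\dots,y_{n-1}]^T=\mathbf 0$. □

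Condition (a) is the hypothesis of [1, Th. 2]. In white noise, (b) asks only for an invertible $\mathbf R$ and two nonzero taps.

## III. SOME PROPERTIES OF THE CRITERION

*1) The Restriction Imposed by $\mathbf R_L$:* The matrix $E[\mathbf x_{k-L}\mathbf x_k^T]$ has entries $r_{L+i-j}$, all at positive lags. It vanishes for white input. For an autoregressive input of order $p$, the Yule–Walker recursion limits its rank to $p$. Hence $\mathbf R_L$ is singular for every $L\ge n$ once $n>2p$.

For a general input, the diagonal containing $r_j$ has at most $j$ entries. Adding the trace norms of the diagonals gives
$$\sigma_{\min}(\mathbf R_L)\le\frac1n\sum_{j\in\mathbb Z}|j||r_j| .$$
Thus (a) degenerates with increasing filter length whenever this sum is finite.

*2) Sharpness of Condition (b):* If $\mathbf R$ is singular, even clean data do not determine $\mathbf w_T$. The distance $2q$ is also exact. Let $n>2q$ and $\Gamma=3+\cos q\omega$, and consider the following models.

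| System | Input spectrum | Input noise spectrum | Output noise spectrum |
|---|---|---|---|
| $e^{-\mathrm iq\omega}\Gamma$ | $1/(\Gamma-1)$ | $1$ | $0$ |
| $e^{-\mathrm iq\omega}$ | $\Gamma/(\Gamma-1)$ | $0$ | $\Gamma$ |

Both satisfy (1), and the first system has span $2q$. In both, the observed input, cross, and output spectra are $\Gamma$, $e^{-\mathrm iq\omega}\Gamma$, and $\Gamma^2$, each divided by $\Gamma-1$. With Gaussian signals, no method can distinguish them.

*3) A Quantitative Form of Condition (b):* Define
$$\rho(\mathbf w)=\min_{\mathbf y\in\mathbb R^n}\|\bar WY-1\|.\tag{4}$$
This is the residual of the best causal $n$-tap equalizer of the time-reversed filter. It is invariant under scaling of $\mathbf w$, and it vanishes exactly when $\mathbf w$ has a single nonzero tap.

Suppose that $W=1+\Xi$, where $\Xi$ has only the lags $1,\dots,n-1$ and $\|\Xi\|_\infty\le1/2$. The geometric series shows that $1/\bar W-1$ has only negative lags, whereas $Y-1$ has none. Since $1/2\le|W|\le3/2$, we get
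$$\rho(\mathbf w)\ge\tfrac12\|1/\bar W-1\|\ge\tfrac13\|\Xi\|.\tag{5}$$

## IV. STOCHASTIC ERROR WHITENING WITH PAIRED LMS RECURSIONS

From now on, $L=n$ and $q=0$, and the data are $(\hat x_k,\hat d_k)$ for $1\le k\le N$. For $M\ge1$, let $\mathcal C(n,M)$ be the class of models with the following properties.

- The three sources are independent and strictly stationary. The noises are i.i.d., and $\sigma_v^2\le M$.
- The input spectrum $S=\sum_jr_je^{-\mathrm ij\omega}$ satisfies $1/M\le S\le M$, and $\sum_j|j||r_j|\le M$.
- The $\beta$-mixing coefficients of the input satisfy $\beta(k)\le Me^{-k/M}$.
- The filter satisfies $\|\mathbf w_T\|\ge1/M$ and $\|W_T\|_\infty\le M$.
- For any finite list $z_1,z_2,\dots$ of distinct samples of $\hat x$ and $\hat d$, and any real $a_{ij}$,
$$\operatorname{Var}\Big(\sum a_{ij}z_iz_j\Big)\le M\sum a_{ij}^2.\tag{6}$$

For Gaussian data, (6) holds if $M$ is at least twice the squared maximum norm of the observed spectral matrix. In this section, $c$ and $C$ denote positive constants that depend only on $M$. Define the identification margin and the rate by
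$$\gamma=\max\{\rho(\mathbf w_T),\sigma_{\min}(\mathbf R_L)\},\qquad \Psi(\gamma)=\min\Big\{1,\ \frac nN+\frac1{\gamma^2N}+\frac n{\gamma^4N^2}\Big\},$$
with $\Psi(0)=1$. Within the class, $\gamma>0$ exactly when (a) or (b) holds.

The algorithm in Table I searches along the bias-compensated Wiener solutions
$$\mathbf w(t)=(\hat{\mathbf R}-t\mathbf I)^{-1}\hat{\mathbf P},$$
as in [5]–[7]. The true vector corresponds to $t_0=\sigma_v^2$. To avoid the bias of a squared sample residual, we multiply residuals from separate parts of the record, an idea taken from split-sample IV [16]. Geometrically growing blocks are a known device in stochastic optimization [17].

**TABLE I. SUMMARY OF THE PAIRED LMS ALGORITHM**

> Put $\delta=1/(4M)$, $\eta=1/(2M)$, $\theta=1-\eta\delta/2$, and $K=\lceil\log N/\log(1/\theta)\rceil$. The constant $C_0=C_0(M)$ is fixed in the proof of Lemma 4.
>
> 1. Let $\tilde F$ be the Fourier sum of the unbiased sample autocorrelations of $\hat x$ at $|j|\le8M^2$. Put $\bar t=\max\{0,\min\tilde F-2\delta\}$.
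> 2. For each of two runs, reserve $K$ blocks of lengths $\ell_i=\lceil(1-\theta)\theta^{K-i}N/8+C_0n\rceil$ and a final block of length $\lceil N/8\rceil$. Leave $5n+\lceil2M\log N\rceil$ samples between blocks and at both ends of the record.
> 3. On each block, estimate $\hat r^{xx}_j,\hat r^{dx}_j,\hat r^{dd}_j$ for $|j|<2n$ by averaging over $k$ in the block. Substitution gives unbiased estimates $\tilde{\mathbf R}_i,\tilde{\mathbf P}_i$ of $\hat{\mathbf R},\hat{\mathbf P}$ from block $i$, and $\tilde{\mathbf A},\tilde{\mathbf b}$ from the final block.
> 4. In each run, start from $\mathbf w_0(t)=\mathbf 0$ and compute, for $i=1,\dots,K$,
> $$\mathbf w_i(t)=\mathbf w_{i-1}(t)+\eta\big[\tilde{\mathbf P}_i-(\tilde{\mathbf R}_i-t\mathbf I)\mathbf w_{i-1}(t)\big].$$
> Let $\tilde{\mathbf m}_s(t)=\tilde{\mathbf b}-\tilde{\mathbf A}\mathbf w_K(t)$ be the residual of run $s=1,2$.
> 5. Let $\tilde t$ be the smallest minimizer of $\tilde{\mathbf m}_1(t)^T\tilde{\mathbf m}_2(t)$ on $[0,\bar t]$. The output $\tilde{\mathbf w}$ is $\mathbf w_K(\tilde t)$ from the first run, projected onto the ball of radius $M$.

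The blocks and gaps occupy at most $N/2+C(n+\log N)\log N$ samples. They therefore fit when $N$ is at least a large enough multiple of $n\log2n$. Accumulating the correlations takes $O(n)$ operations per sample, and Step 5 minimizes a scalar polynomial of degree $O(\log N)$.

For the analysis, put
$$F=S+t_0,\qquad T=[0,\min F-\delta],\qquad\Lambda=[\min F,\max F].$$
The eigenvalues of $\hat{\mathbf R}=\mathbf R+t_0\mathbf I$ lie in $\Lambda$. Let $U_T$ and $U_\Lambda$ be the closed complex $\delta/4$-neighborhoods of the two intervals. For $t\in U_T$ and $\lambda\in U_\Lambda$,
$$\delta/2\le|\lambda-t|\le3M,\qquad|1-\eta(\lambda-t)|\le\theta.\tag{7}$$
Define $\mathbf z(t)=(\hat{\mathbf R}-t\mathbf I)^{-1}\mathbf w_T$ and $\mathbf g(t)=\mathbf A\mathbf z(t)$. Since $\hat{\mathbf P}=\mathbf R\mathbf w_T$,
$$\mathbf w(t)=\mathbf R\mathbf z(t),\qquad\mathbf w_T-\mathbf w(t)=(t_0-t)\mathbf z(t),\qquad\mathbf m(\mathbf w(t))=(t_0-t)\mathbf g(t).\tag{8}$$
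The description of $\mathbf A\boldsymbol\varepsilon$ in the proof of Lemma 1 also gives $\|\mathbf A\|\le M+M^2$.

*Lemma 2:* If $f$ is analytic on a neighborhood of $U_\Lambda$, the frequency response of $f(\hat{\mathbf R})\mathbf w_T$ is bounded by $C\max_{U_\Lambda}|f|$. In particular, the response $W_t$ of $\mathbf w(t)$ satisfies $\|W_t\|_\infty\le C$ for $t\in U_T$.

*Proof:* See Appendix A. □

The next lemma limits how fast the direction of $\mathbf g(t)$ can turn. Because of it, the search over $t$ costs no logarithmic factor.

*Lemma 3:* On $T$, we have $\|\mathbf g(t)\|\ge c\gamma$. Let $t_1$ minimize $\|\mathbf g\|$ on $T$, and put
$$\mathbf g_1(t)=\mathbf A(\hat{\mathbf R}-t\mathbf I)^{-1}\mathbf z(t_1),\qquad G=\max_{U_T}\|\mathbf g_1\|.$$
Then, for $t\in T$,
$$\mathbf g(t)=\mathbf g(t_1)+(t-t_1)\mathbf g_1(t),\qquad|t-t_1|\,G\le C\|\mathbf g(t)\|.\tag{9}$$

*Proof:* Lemma 1 with $\boldsymbol\varepsilon=\mathbf z(t)$ has $Y=W_t$, by (8). Thus
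$$\bar W_TW_t=\kappa_t+\Phi_t,\qquad\|\Phi_t\|\le C\|\mathbf g(t)\|,\tag{10}$$
where $\kappa_t=\mathbf w_T^T\mathbf R(\hat{\mathbf R}-t\mathbf I)^{-1}\mathbf w_T\in[c,C]$. Taking $Y=W_t/\kappa_t$ in (4) gives $\rho(\mathbf w_T)\le C\|\mathbf g(t)\|$. Also, $\sqrt2\|\mathbf g(t)\|\ge\|\mathbf R_L\mathbf z(t)\|\ge c\,\sigma_{\min}(\mathbf R_L)$. This proves the first claim.

Write $\mathbf z_1=\mathbf z(t_1)$. The equality in (9) follows from the resolvent identity
$$\mathbf z(t)=\mathbf z_1+(t-t_1)(\hat{\mathbf R}-t\mathbf I)^{-1}\mathbf z_1.\tag{11}$$
Expanding $\bar W_TW_tW_{t_1}$ in two ways by (10) gives
$$\kappa_{t_1}W_t-\kappa_tW_{t_1}=W_{t_1}\Phi_t-W_t\Phi_{t_1}.$$
By Lemma 2 and the choice of $t_1$, the right side has norm at most $C\|\mathbf g(t)\|$. Applying $\mathbf R^{-1}$ shows that $\mathbf z(t)$ lies within $C\|\mathbf g(t)\|$ of the line $\mathbb C\mathbf z_1$.

For $t'\in U_T$, let $D(t')$ be the distance from $(\hat{\mathbf R}-t'\mathbf I)^{-1}\mathbf z_1$ to this line. By (11), $|t-t_1|D(t)\le C\|\mathbf g(t)\|$. Let $a_i$ be the coordinates of $\mathbf z_1$ in a real orthonormal eigenbasis of $\hat{\mathbf R}$, with eigenvalues $\lambda_i$. Lagrange's identity gives
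$$D(t')^2=\frac1{2\|\mathbf z_1\|^2}\sum_{i,j}\frac{a_i^2a_j^2(\lambda_i-\lambda_j)^2}{|\lambda_i-t'|^2|\lambda_j-t'|^2},$$
so $D(t')\le CD(t)$ by (7). Splitting $(\hat{\mathbf R}-t'\mathbf I)^{-1}\mathbf z_1$ into its projection on the line and the remainder yields
$$\|\mathbf g_1(t')\|\le(2/\delta)\|\mathbf g(t_1)\|+\|\mathbf A\|D(t').$$
Multiplication by $|t-t_1|$ completes the proof. □

*Lemma 4:* Suppose that the statistics of different blocks are independent, and put $\boldsymbol\zeta_s(t)=\tilde{\mathbf m}_s(t)-(t_0-t)\mathbf g(t)$. For $t\in U_T$ and every fixed complex vector $\mathbf h$ of the appropriate size,
$$E|\mathbf h^T(\mathbf w_K(t)-\mathbf w(t))|^2\le C\|\mathbf h\|^2/N,\qquad E|\mathbf h^T\boldsymbol\zeta_s(t)|^2\le C\|\mathbf h\|^2/N.$$

*Proof:* Consider a block of length $\ell$. By (6), a linear combination of its sample correlations of one type, with coefficients $a_j$, has variance at most $M\sum_j|a_j|^2/\ell$.

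Let $\mathbf w$ be independent of the block, and let $\boldsymbol\nu$ be the sampling error in $\tilde{\mathbf P}-\tilde{\mathbf R}\mathbf w$ or in $\tilde{\mathbf b}-\tilde{\mathbf A}\mathbf w$. Then $E[\boldsymbol\nu\mid\mathbf w]=\mathbf 0$. By (3), $\mathbf h^T\boldsymbol\nu$ is a sum of at most four centered combinations of the above kind. Up to reversal, each coefficient sequence is a part of $\mathbf h$ or the convolution of that part with the reversal of $\mathbf w$. Parseval's identity therefore gives
$$E|\mathbf h^T\boldsymbol\nu|^2\le\frac{C\|\mathbf h\|^2}\ell\Big(1+\sup_\omega E|W(\omega)|^2\Big).\tag{12}$$

Put $\mathbf Q=\mathbf I-\eta(\hat{\mathbf R}-t\mathbf I)$, so that $\|\mathbf Q\|\le\theta$ by (7). The recursion reads
$$\mathbf w_i(t)-\mathbf w(t)=\mathbf Q\,(\mathbf w_{i-1}(t)-\mathbf w(t))+\eta\boldsymbol\nu_i .$$
Hence $E\mathbf w_i(t)=(\mathbf I-\mathbf Q^i)\mathbf w(t)$, whose frequency response is bounded by $C$ by Lemma 2 and (7). Let $V_i$ be the largest variance of $\mathbf h^T\mathbf w_i(t)$ over unit vectors $\mathbf h$. At each frequency, the response of $\mathbf w_i(t)$ then has second moment at most $C+nV_i$. From (12),
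$$V_i\le\theta^2V_{i-1}+C_1(1+nV_{i-1})/\ell_i,\qquad V_0=0,$$
where $C_1$ depends only on $M$. Choose $C_0=C_1/(\theta^{3/2}-\theta^2)$. Then $V_i\le\theta^{3/2}V_{i-1}+C_1/\ell_i$, and so
$$V_K\le\frac CN\sum_{i=1}^K\theta^{(K-i)/2}\le\frac CN.$$
The bias $\|\mathbf Q^K\mathbf w(t)\|$ is at most $C/N$, which proves the first bound.

Finally, $\boldsymbol\zeta_s(t)=-\mathbf A(\mathbf w_K(t)-\mathbf w(t))+\boldsymbol\nu$, where $\boldsymbol\nu$ comes from the final block. The second bound follows from the first and (12), since $nV_K\le C$. □

*Theorem 2 (Finite-Sample Noise Rejection):* For every $M\ge1$, there is a constant $C$ such that, if $N\ge Cn\log2n$, the algorithm of Table I satisfies
$$E\|\tilde{\mathbf w}-\mathbf w_T\|^2\le C\,\Psi(\gamma)$$
for every model in $\mathcal C(n,M)$.

*Proof:* The squared error never exceeds $4M^2$, so we may assume $\gamma>0$. The truncation in Step 1 changes $F$ by at most $M/(8M^2)=\delta/2$. By (6) and Chebyshev's inequality, $\|\tilde F-F\|_\infty\le\delta$ except with probability $C/N$. Since $\min F\ge t_0+4\delta$, on this event $t_0\in[0,\bar t]\subset T$.

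Put $\boldsymbol\zeta=\boldsymbol\zeta_1+\boldsymbol\zeta_2$, and take $\mathbf w_K$ from the first run. Define
$$X_0=\sup_{t\in T}\|\mathbf w_K(t)-\mathbf w(t)\|,\qquad X_1=\sup_T\frac{|\mathbf g^T\boldsymbol\zeta|}{\|\mathbf g\|},\qquad X_2=\sup_T\Big|\frac d{dt}\boldsymbol\zeta_1^T\boldsymbol\zeta_2\Big|.$$
The function minimized in Step 5 is
$$(t_0-t)^2\|\mathbf g\|^2+(t_0-t)\,\mathbf g^T\boldsymbol\zeta+\boldsymbol\zeta_1^T\boldsymbol\zeta_2 .$$
Comparing its values at $\tilde t$ and $t_0$ gives
$$|\tilde t-t_0|\,\|\mathbf g(\tilde t)\|^2\le X_1\|\mathbf g(\tilde t)\|+X_2.$$
The final projection cannot increase the error. By (8) and Lemma 3, on the above event,
$$\|\tilde{\mathbf w}-\mathbf w_T\|^2\le C\min\{1,\ X_0^2+X_1^2/\gamma^2+X_2^2/\gamma^4\}.\tag{13}$$

The right side is a bounded function of the block statistics. These depend on windows of the three sources that are separated by at least $2M\log N$. For $m$ windows separated by at least $k$, the joint law is within $(m-1)\beta(k)$ of the product law in total variation [18]. Here this distance is at most $(2K+1)M/N^2\le C/N$. At an additive cost of $C/N$, we may therefore treat the blocks as independent.

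For any function $Z$ analytic on $U_T$, expansion in a power series on discs of radius $\delta/4$ gives
$$\sup_T\big(\|Z\|^2+\|Z'\|^2\big)\le C\int_{U_T}\|Z\|^2,\tag{14}$$
where the integral is with respect to area. Lemma 4 and (14) yield $EX_0^2\le Cn/N$.

The residuals have fewer than $4n$ entries, and the two runs are independent. Conditioning on the second run gives, at each point of $U_T$,
$$E|\boldsymbol\zeta_1^T\boldsymbol\zeta_2|^2\le(C/N)\,E\|\boldsymbol\zeta_2\|^2\le Cn/N^2.$$
Thus $EX_2^2\le Cn/N^2$ by (14). Finally, (9) implies
$$X_1\le\sup_{t\in T}\frac{|\mathbf g(t_1)^T\boldsymbol\zeta(t)|}{\|\mathbf g(t_1)\|}+C\sup_{t\in T}\frac{|\mathbf g_1(t)^T\boldsymbol\zeta(t)|}G,$$
with the last term omitted if $G=0$. Both inner products are analytic in $t$, and both denominators are constant. Lemma 4 and (14) give $EX_1^2\le C/N$. Substitution in (13) proves the theorem. □

## V. LOWER BOUNDS AND DISCUSSION

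*1) Optimality of the Rate:* All three terms of $\Psi$ are necessary.

*Theorem 3 (Minimax Lower Bound):* There are absolute constants $c,C>0$ with the following property. Let $N\ge Cn\log2n$ and $0<\gamma\le1/24$. For every estimator $\tilde{\mathbf w}$, some model in $\mathcal C(n,100)$ with white Gaussian sources and $\rho(\mathbf w_T)\ge\gamma$ satisfies
$$E\|\tilde{\mathbf w}-\mathbf w_T\|^2\ge c\,\Psi(\gamma).$$

*Proof:* Put $n'=n-1$. For $\alpha\in[3/2,2]$ and $\boldsymbol\xi\in\mathbb R^{n'}$, let $\Xi=\sum_{j=1}^{n'}\xi_je^{-\mathrm ij\omega}$. Consider white Gaussian sources with
$$W_T=\alpha(1+\Xi),\qquad S=1/\alpha,\qquad\sigma_v^2=1-1/\alpha,\qquad\sigma_u^2=3-\alpha.$$
The observed input, cross, and output spectra are
$$1,\qquad1+\Xi,\qquad3+\alpha\,(2\operatorname{Re}\Xi+|\Xi|^2).\tag{15}$$
Call $\boldsymbol\xi$ admissible if $\|\Xi\|_\infty\le1/2$ and $\|\boldsymbol\xi\|\ge3\gamma$. The spectral matrix then has trace at most $13/2$, so the model lies in $\mathcal C(n,100)$. Also, $\rho(\mathbf w_T)\ge\gamma$ by (5).

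We use two Gaussian estimates. First, if the $\xi_j$ are independent $\mathcal N(0,\tau^2/n')$, the Salem–Zygmund inequality [19] gives
$$E\|\Xi\|_\infty\le C\tau\sqrt{\log2n}.\tag{16}$$
Second, a Gaussian law on $\mathbb R^{n'}$ with inverse covariance $\boldsymbol\Pi$ gives every ball of radius $r$ a mass of at most
$$\big(e\,r^2\operatorname{Tr}\boldsymbol\Pi/n'^2\big)^{n'/2}.\tag{17}$$
This holds because the ball has volume at most $(2\pi er^2/n')^{n'/2}$, and $\det\boldsymbol\Pi\le(\operatorname{Tr}\boldsymbol\Pi/n')^{n'}$.

*The term $n/N$.* Fix $\alpha=2$, and draw $\boldsymbol\xi$ from the Gaussian law with mean $[1/4,0,\dots,0]^T$ and covariance $\mathbf I/N$. By (16), the random part of $\Xi$ has modulus at most $1/8$ with probability at least $0.9$. In that case, $\boldsymbol\xi$ is admissible.

Reveal the clean input to the estimator. The posterior of $\boldsymbol\xi$ is Gaussian with $\boldsymbol\Pi=N\mathbf I+4\mathbf X^T\mathbf X$, where $X_{kj}=x_{k-j}$. Since $E\operatorname{Tr}\boldsymbol\Pi=3n'N$, the trace is at most $30n'N$ with probability at least $0.9$. By (17), any estimate of $\boldsymbol\xi$ has squared error at least $n'/(120eN)$ with probability at least $0.45$. Discarding the inadmissible vectors leaves probability $0.35$. The worst-case risk is therefore at least $cn/N$.

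*Reduction for the other terms.* We use two fuzzy hypotheses [20]. Take a prior on $\boldsymbol\xi$ under which it is admissible with probability at least $0.9$. Let $\bar p_\alpha$ be the resulting mixture density of the data, and suppose that $\|\partial_\alpha\bar p_\alpha\|_1\le B$ for all $\alpha$.

Two values of $\alpha$ at distance $\min\{1/2,1/(5B)\}$ then give mixtures within $0.1$ in total variation. The first tap of $\mathbf w_T$ equals $\alpha$. Under one of the two mixtures, any estimator misses it by at least half that distance with probability at least $0.45$. Discarding the inadmissible vectors as before gives a worst-case risk of at least $c\min\{1,B^{-2}\}$.

*The term $1/(\gamma^2N)$.* Fix $\boldsymbol\xi=[3\gamma,0,\dots,0]^T$, which is admissible. Appendix B shows that we may take $B=C\gamma\sqrt N$.

*The term $n/(\gamma^4N^2)$.* We may assume $\gamma^2\le n/N$, since otherwise the preceding term is larger. Draw the $\xi_j$ independently from $\mathcal N(0,\tau^2/n')$ with $\tau=300\gamma$. By (17), $\|\boldsymbol\xi\|<3\gamma$ has probability below $0.02$. If the constant in $N\ge Cn\log2n$ is large enough, then $\tau\le1$, and (16) shows that $\|\Xi\|_\infty>1/2$ has probability below $0.08$. Appendix B shows that we may take $B=C\gamma^2N/\sqrt n$.

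The largest of the three lower bounds is at least $c\Psi(\gamma)$. □

For $M\ge100$ and in the stated ranges of $N$ and $\gamma$, Theorems 2 and 3 show that $\Psi(\gamma)$ is the minimax rate over the models in $\mathcal C(n,M)$ with margin at least $\gamma$. If $\gamma^2\ge\max\{1/n,N^{-1/2}\}$, the rate is $n/N$, which the first step of the proof shows to be optimal even with access to the clean input. The third term gives the threshold $\gamma^2N\asymp\sqrt n$. This is the FIR counterpart of the static threshold in [14], [15].

*2) Role of the Equalization Residual:* The quantity $\rho$ also limits the identification of each individual filter without spectral nulls. The next result quantifies, for finite filters and records, the ambiguity between $W$ and a multiple of $1/\bar W$ known from [9], [11].

*Theorem 4 (A Bound for Each Filter):* Let $\mathbf w\in\mathbb R^n$ satisfy $1/M\le|W|\le M$ and $\rho=\rho(\mathbf w)\le1/2$. There are two Gaussian models, with filters $\mathbf w$ and some $\mathbf w'\in\mathbb R^n$, input spectra in $[1/(2M^4),2]$, and white noises of variances in $[1,2]$, for which the following holds. If $N\rho^2\le1/2$, every estimator has error at least $1/(8M)$ with probability at least $3/8$ in one of them.

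*Proof:* Put $a=1/(2M^2)$ and $S=a/(|W|^2-a)$. List a model by its system, input spectrum, input noise variance, and output noise variance. Direct substitution shows that
$$(W,\ S,\ 2,\ 1)\qquad\text{and}\qquad(a/\bar W,\ S+1,\ 1,\ 1+a)$$
have the same observed spectra.

Let $Y$ attain (4), and replace $a/\bar W$ by the FIR system $W'=aY$. Then $\|W'-a/\bar W\|\le\rho/(2M)$. Since $|a/\bar W|\le1/(2M)$, we have $\|\mathbf w-\mathbf w'\|\ge1/(4M)$.

Conditioning on the clean input and its noise bounds the Kullback–Leibler divergence caused by the replacement by
$$\tfrac12N\,\|S+1\|_\infty\|W'-a/\bar W\|^2\le N\rho^2/4.$$
By Pinsker's inequality, the two laws are within $1/4$ in total variation. The claim follows. □

For example, $[1,1/2,0,\dots,0]^T$ has $\rho\ge1/6$ by (5), so Theorem 2 gives it the rate $n/N$. Exchanging the two taps gives $\rho\le2^{1-n}$, as is seen by taking $y_0=0$ and $y_j=(-1/2)^{j-1}$ for $1\le j<n$ in (4). For a fixed first-order autoregressive input, distinguishing this second filter from a distant $n$-tap alternative takes more than $4^{n-1}/2$ samples. The two filters have the same magnitude response.

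## VI. CONCLUSION

Separating the two halves of the EWC equations and adding past and future outputs gives a closed-form solution that rejects white noise for every FIR filter with at least two nonzero taps, assuming only that $\mathbf R$ is invertible. On the class $\mathcal C(n,M)$, in the ranges stated above, paired LMS recursions attain the minimax weight error with no logarithmic loss.

The results concern single-input FIR filters and do not strengthen the ADALINE case of [1]. The finite-sample theory assumes white noises, a known bound $M$, and $N\ge Cn\log2n$, and its constants have not been optimized. Shorter records and minimax rates in colored noise remain to be studied.

## APPENDIX A

We prove Lemma 2. For $\lambda$ on the boundary of $U_\Lambda$, let $\mathbf z=(\lambda\mathbf I-\hat{\mathbf R})^{-1}\mathbf w_T$. Then $\|\mathbf z\|\le4M/\delta$. The coefficients of $(\lambda-F)Z$ at the lags $0,\dots,n-1$ are the entries of $\mathbf w_T$. At any other lag $j$, the coefficient is $-\sum_ir_{j-i}z_i$.

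For a given $l$, at most $|l|$ pairs with $j-i=l$ have $i$ inside and $j$ outside this range. The other coefficients therefore have absolute sum at most $\|\mathbf z\|\sum_l|l||r_l|\le M\|\mathbf z\|$. Since $|\lambda-F|\ge\delta/4$,
$$\|Z\|_\infty\le(4/\delta)(M+M\|\mathbf z\|)\le C.$$
The first claim now follows from Cauchy's formula
$$f(\hat{\mathbf R})\mathbf w_T=\frac1{2\pi\mathrm i}\oint_{\partial U_\Lambda}f(\lambda)(\lambda\mathbf I-\hat{\mathbf R})^{-1}\mathbf w_T\,d\lambda.$$
For the second, take $f(\lambda)=(\lambda-t_0)/(\lambda-t)$.

## APPENDIX B

We prove the two derivative bounds used in Theorem 3. Let $p$ be the Gaussian density of the $2N$ observations, and let $\boldsymbol\Sigma(\alpha,\boldsymbol\xi)$ be its covariance. Both noise variances are at least $1/3$, so $\boldsymbol\Sigma\succeq\mathbf I/3$ for *every* $\boldsymbol\xi$.

Let $\nabla$ denote differentiation in the observations, and let a dot denote contraction of all indices. For any parameter derivative $\partial$ and any tensor $\mathbf H$ of order $m$,
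$$\partial p=\tfrac12\,\partial\boldsymbol\Sigma\cdot\nabla^2p,\qquad\|\mathbf H\cdot\nabla^mp\|_1\le\sqrt{m!}\;3^{m/2}\|\mathbf H\|_F.\tag{18}$$
The identity is the Gaussian heat equation. For the inequality, whiten the observations, which multiplies $\|\mathbf H\|_F$ by at most $3^{m/2}$. The ratio $(\mathbf H\cdot\nabla^mp)/p$ becomes, up to sign, the contraction of the transformed tensor with the $m$th Hermite tensor. Its second moment is at most $m!$ times the squared norm of the transformed tensor, and the Cauchy–Schwarz inequality applies.

A Toeplitz block of size $N$ with symbol $Y$ has Frobenius norm at most $\sqrt N\|Y\|$. For $\boldsymbol\xi=[3\gamma,0,\dots,0]^T$, (15) and (18) therefore give $\|\partial_\alpha p\|_1\le C\gamma\sqrt N$. This is the first bound.

For the Gaussian prior, (15) gives
$$\partial_\alpha\boldsymbol\Sigma=\sum_{j=1}^{n'}\xi_j\mathbf D_j+\mathbf D(\boldsymbol\xi),$$
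where $\mathbf D_j$ and $\mathbf D(\boldsymbol\xi)$ are supported on the output block and have symbols $2\cos j\omega$ and $|\Xi|^2$. Gaussian integration by parts in each $\xi_j$, together with (18), yields
$$\partial_\alpha\bar p_\alpha=\frac{\tau^2}{4n'}E_{\boldsymbol\xi}\Big[\Big(\sum_j\mathbf D_j\otimes\partial_{\xi_j}\boldsymbol\Sigma\Big)\cdot\nabla^4p\Big]+\frac12E_{\boldsymbol\xi}\big[\mathbf D(\boldsymbol\xi)\cdot\nabla^2p\big].$$
These operations are justified because $\boldsymbol\Sigma$ is polynomial in the parameters and, for fixed $N$, each $\nabla^mp$ is uniformly bounded.

The $\mathbf D_j$ occupy different diagonals, so they are orthogonal. Moreover, $\|\mathbf D_j\|_F^2\le2N$ and $\|\partial_{\xi_j}\boldsymbol\Sigma\|_F^2\le CN(1+\|\boldsymbol\xi\|^2)$. Hence
$$\Big\|\sum_j\mathbf D_j\otimes\partial_{\xi_j}\boldsymbol\Sigma\Big\|_F^2\le Cn'N^2(1+\|\boldsymbol\xi\|^2).$$
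Also, $E|\Xi(\omega)|^4\le3\tau^4$ gives $E\|\mathbf D(\boldsymbol\xi)\|_F^2\le3N\tau^4$. Since $\tau\le1$ and $n\le N$, (18) now gives
$$\|\partial_\alpha\bar p_\alpha\|_1\le C\tau^2N/\sqrt{n'}+C\tau^2\sqrt N\le C\gamma^2N/\sqrt n .$$
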